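# Uniform Consistency and Local Time for Integrated Series with Strongly Mixing Increments: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider an integrated series whose stationary, centred increments satisfy a functional limit theorem, with a Brownian or stable limit of index $1/(1-\beta)$, $0<\beta\le1/2$. Suppose that the increments are aperiodic and strongly mixing at rate $O(k^{-a})$. We prove that fixed-bandwidth kernel occupation densities converge in law to local time, uniformly over the real line, whenever $a>1/\beta-1$. This can fail at $a=1/\beta-1$. No Markov property, linear representation or density is assumed. Under a joint moment and mixing condition, we deduce uniform consistency of kernel regression with endogenous errors, for slowly shrinking bandwidths, on domains containing nearly all of the sample. Under an additional qualitative absolute continuity condition, we obtain uniform rates for kernel sums whose exponents cannot be improved.

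## 1. Introduction

For stationary data, uniform convergence of kernel estimators follows from moment, smoothness and strong mixing conditions, with no model for the dynamics (Hansen 2008). Linear unit root theory is similarly free of models (Phillips 1987). Uniform theory for kernel estimators with nonstationary regressors has needed much more structure.

Gao, Li and Tjøstheim (2011), later published as Gao et al. (2015), and Wang and Chan (2014) treat $\beta$-null recurrent Markov chains with exogenous errors. They use the regeneration method of Karlsen and Tjøstheim (2001). Liu, Chan and Wang (2014) assume a strong approximation and smooth conditional densities. Duffy (2016, 2017), building on Wang and Phillips (2009), allows endogeneity and reaches domains of maximal width. His increments are linear processes whose i.i.d. innovations have a characteristic function in some $L^p$.

The underlying question is when a functional limit theorem carries over to local times. This is known for independent increments (Borodin 1981), finite Markov chains (Bromberg and Kosloff 2014) and systems with a quasi-compact transfer operator (Bromberg 2015). Denker and Zheng (2017) study local times under an assumed conditional local limit theorem.

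This paper obtains uniform convergence to local time from strong mixing and identifies the mixing exponent that uniformity requires. For mixing rate $k^{-a}$ and errors with $r$ moments, the condition is
$$\rho:=\frac{r(a+1)}{r+a}>\frac1\beta .$$
When $\beta=1/2$ this reads $a>r/(r-2)$, the usual size condition of linear unit root theory. For spread-out increments, centred kernel sums with bandwidth $h$ are uniformly of order $n^{\varepsilon}\{(n^\beta h)^{1/2}+n^{1/\rho}\}$. Examples show that the threshold and both exponents are sharp.

The main tool is a doubling inequality for random functions carried along by the walk (Lemma B.3), which replaces regeneration. Several ingredients have earlier sources. Doubling for scalar mixing sums goes back to Ibragimov (1975). The exponent $\rho$ is that of the Fuk–Nagaev inequality in Rio (2017). The separate treatment of small and intermediate spatial scales is modelled on Guo, Papanicolaou and Varadhan (1988). Lemma B.2 uses an argument of the kind in Schmidt (1997), and Lemma B.6 uses the idea of a Rokhlin tower.

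Section 2 gives definitions and examples. Section 3 states the main results, Section 4 applies them, and Section 5 concludes. Appendix A collects known results and Appendix B contains the proofs.

## 2. Some basic notions for integrated processes

Let $\{Z_t,\ t\in\mathbb Z\}$ be strictly stationary, with values in a standard Borel space. We realize it on its path space with shift $T$. Write $\mathcal F_s^t=\sigma(Z_j:s\le j\le t)$ and
$$\alpha(k)=\sup\{|P(A\cap B)-P(A)P(B)|:A\in\mathcal F_{-\infty}^0,\ B\in\mathcal F_k^\infty\}.$$
Let $v_t=v(Z_t)$ be real, $S_0=0$, and $S_t-S_{t-1}=v_t$ for $t\in\mathbb Z$. The regressor is $X_t=X_0+S_t$, where $X_0$ is any random variable.

**Definition 2.1.** The walk has *index* $\beta\in(0,1/2]$ if $E|v_1|<\infty$, $Ev_1=0$, and
$$\Lambda_n:=S_{\lfloor n\cdot\rfloor}/d_n\Rightarrow\Lambda\quad\text{in }(D[0,1],J_1).$$
Here $d_n$ is regularly varying with exponent $1-\beta$, and $\Lambda$ is a nondegenerate strictly stable Lévy process of index $1/(1-\beta)$.

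We take $d_n$ nondecreasing and put $\ell_n=n/d_n=n^{\beta+o(1)}$. Let $L$ be the occupation density of $\Lambda$ over $[0,1]$.

**Definition 2.2.** The increments are *aperiodic* if there is no $\Delta>0$ and random variable $\theta$ such that $\theta\circ T-\theta-v_1\in\Delta\mathbb Z$ a.s.

**Definition 2.3.** Let $\nu_k$ be the conditional law of $S_k$ given $\mathcal G_k=\sigma(Z_t:t\notin[1,k])$. The increments are *spread out* if, for some $k_0$, the measure $\nu_{k_0}$ has a nonzero absolutely continuous part with positive probability.

These extend the classical nonlattice and spread-out conditions. See Berbee (1979) for related notions.

**Example 2.1.** Let $Ev_1=0$, $E|v_1|^r<\infty$ and $\alpha(k)=O(k^{-a})$, with $r>2$ and $a>r/(r-2)$. If the long-run variance is positive, the walk has index $1/2$ (Herrndorf 1984).

**Example 2.2.** Let $v_t=\sigma_t\zeta_t$, with $\zeta_t$ i.i.d. standard normal and $\sigma_{t+1}^2=c_0+c_1v_t^2+c_2\sigma_t^2$. Assume positive coefficients and $c_1+c_2<1$. Then $Z_t=(v_t,\sigma_t^2)$ mixes geometrically (Carrasco and Chen 2002), and the martingale invariance principle gives index $1/2$. Given $\mathcal G_2$, the pair $(v_1,v_2)$ has a density on an ellipse, so the increments are spread out.

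**Example 2.3.** Let $v_t$ be i.i.d. standard normal, and let $X_0$ be independent and uniform on $[0,1]$. Then $Z_t=(v_t,X_t\bmod1)$ is stationary and geometrically mixing, but Definitions 2.2 and 2.3 both fail. In the model $Y_t=m(X_t)+e_t$, the term $\cos2\pi X_t$ can be assigned either to $m$ or to a centred mixing error. Thus $m$ is not identified without some condition of this kind.

## 3. Main results

**Assumption A1.** (i) The walk has index $\beta$.

(ii) $\alpha(k)=O(k^{-a})$, and $r\in(2,\infty]$ is such that $\rho=r(a+1)/(r+a)>1/\beta$. For $r=\infty$, $\rho=a+1$.

**Assumption A2.** The increments are aperiodic.

**Assumption A3.** The increments are spread out.

A *weight* is a sequence $w_t=w(Z_t)\in L^r$.

**Remark 3.1.** The dependence between weights and increments is restricted only through the mixing of $Z_t$. For $w\equiv1$ we may take $r=\infty$, and A1(ii) becomes $a>1/\beta-1$. Example 2.1 satisfies A1.

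**Theorem 3.1.** *Suppose that A1 holds. There are random functions $L_n\ge0$ such that*
$$(\Lambda_n,\ L_n(d_n\,\cdot))\Rightarrow(\Lambda,L)\quad\text{in }D[0,1]\times C_0(\mathbb R),\tag{3.1}$$
*with the following property. For every weight $w$ and every compactly supported Lipschitz function $K$, there is a random continuous periodic function $\xi$ with*
$$\sup_{x\in\mathbb R}\Big|\frac1{\ell_n}\sum_{t=1}^nw_tK(x-S_t)-\xi(x)L_n(x)\Big|\xrightarrow{P}0.\tag{3.2}$$
*If A2 or A3 holds, then $\xi\equiv Ew_1\int K$.*

**Theorem 3.2.** *Suppose that A1 and A3 hold. Let $w$ be a weight. Let $K$ vanish outside $[-1,1]$, have Lipschitz constant at most one, and satisfy $Ew_1\int K=0$. For every $\varepsilon>0$ there is a constant $C$, not depending on $K,n,h,H$, such that*
$$P\Big(\sup_{x\in\mathbb R}\Big|\sum_{t=1}^nw_tK\Big(\frac{X_t-x}h\Big)\Big|>H\Big)\le Cn^{1+\varepsilon}H^{-\rho}\tag{3.3}$$
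*whenever $\ell_n^{-1}\le h\le1$ and $H\ge n^\varepsilon(\ell_nh)^{1/2}$.*

**Remark 3.2.** For deterministic bandwidths in this range, the supremum is therefore $O_P(n^\varepsilon\{(\ell_nh)^{1/2}+n^{1/\rho}\})$. By the Borel–Cantelli lemma, the bound holds almost surely with $n^{2/\rho}$ in place of $n^{1/\rho}$. For large $\rho$, this matches the exponent of the strong rate in Gao, Li and Tjøstheim (2011, Theorem 3.2), now on the whole line and with endogenous errors.

**Theorem 3.3.** *Let $0<\beta\le1/2$, $a>0$, $r\in(2,\infty]$ and $\varepsilon>0$. Let $K$ be a compactly supported Lipschitz probability density with $K(0)>0$. There is a process satisfying A1(i), A3 and $\alpha(k)=O(k^{-a})$, together with a centred weight $e$, such that:*

*(i) if $a=1/\beta-1$, then $\ell_n^{-1}\sum_{t\le n}K(d_n\cdot-S_t)$ does not converge in law to $L$ in $C_0(\mathbb R)$;*

*(ii) for every bandwidth sequence,*
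$$\liminf_{n\to\infty}P\Big(\sup_x\Big|\sum_{t=1}^ne_tK\Big(\frac{X_t-x}h\Big)\Big|\ge n^{1/\rho-\varepsilon}\Big)>0.$$

**Remark 3.3.** Part (ii) shows that (3.2) can fail whenever $\rho<1/\beta$, and that the exponent $1/\rho$ is exact. The other term, $(\ell_nh)^{1/2}$, already arises at a single point with independent Gaussian errors.

## 4. Applications in density and regression estimation

Let $K$ be a symmetric Lipschitz probability density supported on $[-1,1]$. Define
$$\widehat L_{n,h}(x)=\frac1{\ell_nh}\sum_{t=1}^nK\Big(\frac{X_t-x}h\Big),\qquad\widehat p_n(x)=\frac{\widehat L_{n,h}(x)}{\widehat L_{n,1}(0)}.$$
Consider $Y_t=m(X_t)+e_t$, where $e$ is a centred weight. Let $\widehat m_n$ be the Nadaraya–Watson estimator with kernel $K$ and bandwidth $h$. For fixed $0<c<1$ put
$$D_n=\{x:\widehat L_{n,h}(x)\ge c\sup\widehat L_{n,h}\}.$$
Neither $\widehat p_n$ nor $D_n$ requires knowledge of $\ell_n$.

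**Theorem 4.1.** *Under A1 and A2, there is a deterministic sequence $h\to0$ for which:*

*(i) $\widehat L_{n,h}(d_n\,\cdot)\Rightarrow L$ in $C_0(\mathbb R)$, jointly with $\Lambda_n\Rightarrow\Lambda$;*

*(ii) for deterministic $T_n$, $\sup_{|x|\le T_n}|\widehat p_n(x)-1|\xrightarrow{P}0$ if and only if $T_n=o(d_n)$;*

*(iii) $\sup_{x\in D_n}|\widehat m_n(x)-m(x)|\xrightarrow{P}0$ for every uniformly continuous $m$.*

*Under A1 and A3, these conclusions hold for every deterministic $h\to0$ with $h\ge n^{1/\rho-\beta+\varepsilon_0}$ for some $\varepsilon_0>0$.*

**Theorem 4.2.** *Suppose that A1, A3 and the last bandwidth condition hold, and that $m'$ and $m''$ are bounded. Then, for every $\varepsilon>0$,*
$$\sup_{x\in D_n}|\widehat m_n(x)-m(x)|=O_P\Big(h^2+\frac{n^\varepsilon}{\sqrt{\ell_nh}}+\frac{n^{1/\rho+\varepsilon}}{\ell_nh}\Big).$$

**Remark 4.1.** Domains of this type are due to Duffy (2017). By Theorem 4.1(i), the fraction of observations outside $D_n$ is asymptotically at most $\int L\,1\{L\le c\sup L\}$, which vanishes as $c\downarrow0$. If $\rho\ge5/(2\beta)$, then $h=\ell_n^{-1/5}$ gives the rate $n^\varepsilon\ell_n^{-2/5}$.

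## 5. Conclusions

For aperiodic, strongly mixing increments, the functional limit theorem implies uniform convergence to local time once $\rho>1/\beta$, and this threshold cannot be lowered. For unit roots, the only addition to the standard assumptions of linear theory is aperiodicity, which Example 2.3 shows cannot simply be dropped.

Our rates carry a factor $n^\varepsilon$ where the Markov and linear theories achieve a logarithm. Long-memory increments and level-dependent dynamics are not covered.

## Appendix A: Useful results on mixing, recurrence and local time

Write $|g|_p$ for the norm of $L^p(\mathbb R)$, $\langle\cdot,\cdot\rangle$ for the spatial pairing, and $\|\cdot\|_q$ for the norm of $L^q(P)$.

**Covariances.** Let $U$ be $\mathcal F_{-\infty}^0$-measurable and $V$ be $\mathcal F_k^\infty$-measurable. For scalars and $1/s+1/t<1$, Davydov's inequality (see Rio 2017) is
$$|\mathrm{Cov}(U,V)|\le C\alpha(k)^{1-1/s-1/t}\|U\|_s\|V\|_t.\tag{A.1}$$
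If $U$ and $V$ lie in the unit ball of a separable Hilbert space, Dehling and Philipp (1982) give, with an absolute constant,
$$|E\langle U,V\rangle-\langle EU,EV\rangle|\le C\alpha(k).\tag{A.2}$$

**Ratio limits.** If $T$ is ergodic and $Ev_1=0$, the map $\widetilde T(\omega,x)=(T\omega,x-v_1)$ is conservative for $P\otimes dx$ (Atkinson 1976). Let $F$ be integrable and let $G(x)$ be a positive probability density. Hopf's theorem (see Aaronson 1997) states that the ratio of the ergodic sums of $F$ and $G$ converges a.e. Its limit is the conditional expectation of $F/G$, under $P\otimes G\,dx$, given the invariant sets. The limit is therefore the same for $\widetilde T^{-1}$.

**Local time.** The local times of $\Lambda$ are jointly continuous, $L$ has compact support, and $L(0)>0$ a.s. (Boylan 1964; Bertoin 1996). Also $P(L(y)=0)>0$ for $y\ne0$. Local time at a level grows immediately after that level is hit, so Fubini's theorem gives
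$$\mathrm{Leb}\{y\in\overline{\Lambda[0,1]}:L(y)=0\}=0\quad\text{a.s.}\tag{A.3}$$
By the strong Markov property, $M\mapsto P(\sup L>M)$ is submultiplicative, and so decays exponentially.

**Potter's bounds.** For $\varepsilon>0$ and $n\ge k\ge1$,
$$C^{-1}(n/k)^{1-\beta-\varepsilon}\le d_n/d_k\le C(n/k)^{1-\beta+\varepsilon}.\tag{A.4}$$
We put $n_R=\min\{n:d_n\ge R\}$, so that $d_{n_R}\sim R$ as $R\to\infty$.

## Appendix B: Proofs of the main results

A1 is assumed throughout, except in the proof of Theorem 3.3. Note that
$$2<\rho<r,\qquad a(1-\rho/r)=\rho-1.\tag{B.1}$$
Write $\tau_ug=g(\cdot-u)$, $\widehat g(\lambda)=\int g(x)e^{-i\lambda x}dx$ and $p'=p/(p-1)$. Measurability is understood up to null sets.

**Lemma B.1.** *Let $2\le p<\infty$. Let $U$ be $\mathcal F_{-\infty}^0$-measurable and $V$ be $\mathcal F_k^\infty$-measurable, with $|U|_{p'}\le1$ and $|V|_p\le1$. Then $|E\langle U,V\rangle-\langle EU,EV\rangle|\le C\alpha(k)^{2/p}$.*

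*Proof.* By approximation, take $U,V$ simple. For $0\le\Re z\le1$ put
$$U_z=\mathrm{sgn}(U)|U|^{p'(1-z/2)},\qquad V_z=\mathrm{sgn}(V)|V|^{pz/2}.$$
The bilinear expression $E\langle U_z,V_z\rangle-\langle EU_z,EV_z\rangle$ is bounded and analytic in $z$. Its modulus is at most $2$ on $\Re z=0$, by $L^1$–$L^\infty$ duality, and at most $C\alpha(k)$ on $\Re z=1$, by (A.2). Apply the three-lines theorem at $z=2/p$. ∎

**Lemma B.2.** *Under A3, $E\|\nu_k-\nu_k*\chi\|_{TV}\to0$ for every probability density $\chi$.*

*Proof.* For a finite signed measure $\pi$, let $\delta_k(\pi)=E\|\nu_k*\pi\|_{TV}$. This is the supremum of $E\int F(\omega,S_k+x)\pi(dx)$ over $\mathcal G_k\otimes\mathcal B(\mathbb R)$-measurable $F$ with $|F|\le1$. Hence it is nonincreasing in $k$.

We first show that $\delta_k(g)\to0$ when $g\in L^1$ and $\int g=0$. Suppose not. Let $\mathcal H_k$ be the decreasing $\sigma$-fields generated by $(Z_t)_{|t|>k}$ and $x+\sum_{|t|\le k}v_t$. A weak-* limit point of near maximizers is a bounded function $F(\omega,x)$, measurable for every $\mathcal H_k$, with $E\int Fg>0$.

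Obtain $\omega^{(j)}$ from $\omega$ by redrawing $Z_{j+1},\dots,Z_{j+k_0}$ from their conditional law given the other coordinates. Let $u_j$ be the resulting change in the sum of the increments. Then $\omega^{(j)}$ has law $P$, and
$$F(\omega^{(j)},x-u_j)=F(\omega,x)\quad\text{a.e.}$$
Approximate $F$ in $L^1(P\otimes e^{-|x|}dx)$ by $F'$, where $\omega\mapsto F'(\omega,\cdot)$ takes finitely many values and depends on finitely many coordinates. For large $j$, $F'(\omega^{(j)},\cdot)=F'(\omega,\cdot)$. The conditional law of $u_j$ given $\omega$ is a fixed function of $T^j\omega$. By mixing, $u_j$ is therefore asymptotically independent of $F'$.

Restrict to $|u_j|\le M$, and let first $j\to\infty$, then $F'\to F$, then $M\to\infty$. This gives $F(\omega,\cdot-u)=F(\omega,\cdot)$ for $P\otimes\mathrm{Law}(u_0)$-almost every $(\omega,u)$. By A3, $\mathrm{Law}(u_0)$ has a nonzero absolutely continuous part. So the closed group of periods of $F(\omega,\cdot)$ is $\mathbb R$, contradicting $E\int Fg>0$.

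Next, let $B$ be the event that $S_{k_0}$ avoids a $\mathcal G_{k_0}$-measurable Lebesgue null set carrying the singular part of $\nu_{k_0}$. Then $P(B)>0$. On $T^{-j}B$, for $0\le j\le k-k_0$, the sum $S_k$ a.s. avoids any given $\mathcal G_k$-measurable null set. By ergodicity, the expected singular mass of $\nu_k$ tends to zero.

Given $\varepsilon>0$, we can thus choose $k$ and a density $\chi'$ concentrated near zero with $E\|\nu_k-\nu_k*\chi'\|_{TV}<\varepsilon$. This persists for larger $k$, and $\delta_k(\chi'-\chi)\to0$. ∎

A *field* is a family of random functions $W_{s,t}$, $s\le t$, with $W_{s,s}=0$, such that
$$W_{s,t}\circ T^j=\tau_{-S_j}W_{s+j,t+j}\tag{B.2}$$
and $W_{0,n}$ is measurable for both $\mathcal F_1^\infty$ and $\mathcal F_{-\infty}^n$. The field is called:

- *additive* if $W_{s,u}=W_{s,t}+W_{t,u}$;
- *subadditive* if $0\le W_{s,u}\le W_{s,t}+W_{t,u}$;
- *$R$-smooth* if $|\tau_yW_{s,t}-W_{s,t}|_p\le8|y|R^{-1}|W_{s,t}|_p$ for $|y|\le R$.

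**Lemma B.3.** *Let $2\le p<q\le\infty$, $1/p<\gamma\le\min(\kappa,\gamma')$ and $p(\kappa-\gamma)<a(1-p/q)$. There are $\eta,\delta\in(0,1/4)$, a uniform density $\chi$ on some interval $[-c_0,c_0]$, and constants $R_0,D$ with the following property.*

*Let $W$ be subadditive, or additive with $p=2$. Suppose that A3 holds or that $W$ is $R$-smooth for some $R\ge R_0$. Put*
$$a_n=\max_{k\le n}\big\||W_{0,k}|_p\big\|_p,\qquad J=\lceil\delta n\rceil,\qquad\mu_J=\frac1J\sum_{j=1}^J\tau_{-S_j}\chi.$$
*Suppose that, for some $n_0\ge1$, $b>0$ and $c\ge0$,*
$$\big\||W_{0,n}|_p\big\|_q\le b(n/n_0)^\kappa\quad(n\ge1),\tag{B.3}$$
$$|E(\mu_J*W_{2J,n})|_p\le\eta a_n+c(n/n_0)^{\gamma'}\quad(n\ge n_0\vee4).\tag{B.4}$$
*Then $a_n\le D\{b(n/n_0)^\gamma+c(n/n_0)^{\gamma'}\}$ for all $n$.*

*Proof.* Call the expression in braces $g(n)$, and note that $g(k)\le(k/n)^\gamma g(n)$ for $k\le n$. We prove $a_N\le Dg(N)$ by induction. For $N\le C_0n_0$ it follows from (B.3) if $D\ge C_0^\kappa$.

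Let $N>C_0n_0$, $n=\lceil N/2\rceil$ and $n'=N-n$. Rescale $W$, $b$ and $c$ so that $Dg(n)=1$. For large $C_0$, induction gives $a_n\le1$ and $a_J\le(2\delta)^\gamma$. Below, $o(1)$ tends to zero as $C_0\to\infty$, uniformly in $W$, $N$ and $n_0$.

Fix $\varepsilon>0$ with $2+3\varepsilon<2^{\gamma p}$. For $x,y\ge0$,
$$(x+y)^p\le x^p+(1+\varepsilon)y^p+C_\varepsilon x^{p-1}y.$$
Put $U=W_{-n',0}^{\,p-1}$ and $I=E\langle U,W_{0,n}\rangle$. Using this inequality, or expanding the square in the additive case,
$$E|W_{0,N}|_p^p=E|W_{-n',n}|_p^p\le2+\varepsilon+C_\varepsilon I^+.$$
Also $(Dg(N))^p\ge(N/n)^{\gamma p}=2^{\gamma p}+o(1)$. It therefore suffices to make $I^+$ small. Note that $E|U|_{p'}^{p'}\le1$.

*Step 1: truncation across a long gap.* With $V=W_{J,n}$, we have $I\le E\langle U,V\rangle+a_J$. Let $\bar U=U1\{|U|_{p'}\le M\}$ and $\bar V=V1\{|V|_p\le M\}$. Norms are translation invariant, so $|V|_p$ is $\mathcal F_{J+1}^\infty$-measurable. Applying (A.1) to the norms, multiplied by the relevant indicators, gives
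$$|E\langle U,V\rangle-E\langle\bar U,\bar V\rangle|\le M^{1-p'}+M^{1-p}+C\alpha(J)^{1-p/q}b^p(n/n_0)^{\kappa p}.$$
The last term is at most $C(\delta n)^{-a(1-p/q)}n^{p(\kappa-\gamma)}=o(1)$.

*Step 2: smoothing.* If $W$ is $R$-smooth, replacing $\bar V$ by $\chi*\bar V$ costs at most $8M^2c_0/R_0$. Under A3, write $\bar V=\tau_{S_J}V'$, where $V'$ is $\mathcal F_{J+1}^\infty$-measurable. Conditioning on $\mathcal G_J$ shows that the cost is
$$|E\langle\bar U,(\nu_J-\nu_J*\chi)*V'\rangle|\le M^2E\|\nu_J-\nu_J*\chi\|_{TV}=o(1).$$

*Step 3: decoupling across a short gap.* For fixed $k\le J$, the function $\tau_{-S_k}\chi*\bar V$ is $\mathcal F_{k+1}^\infty$-measurable. Its $L^p$ distance from $\chi*\bar V$ is at most $M|S_k|/c_0$. By Lemma B.1 and $|E\bar U|_{p'}\le1$,
$$E\langle\bar U,\chi*\bar V\rangle\le|E(\chi*V)|_p+M^{1-p}+M^2\{C\alpha(k)^{2/p}+2E|S_k|/c_0\}.$$

*Step 4: averaging over the time origin.* By (B.2), $EV=E\tau_{-S_j}W_{J+j,n+j}$ for $1\le j\le J$. Split this block at $2J$ and $n$. The two outer pieces have length at most $J$. Averaging over $j$ and using (B.4),
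$$|E(\chi*V)|_p\le|E(\mu_J*W_{2J,n})|_p+2a_J\le\eta+D^{-1}+2(2\delta)^\gamma.$$

Now choose $\delta,\eta$ small, and then $M,k,c_0,R_0,C_0,D$ large, in that order. This gives $C_\varepsilon I^+\le\varepsilon$ and closes the induction. ∎

We apply Lemma B.3 to $A_{s,t}(x)=\sum_{j=s+1}^tw_j\psi((x-S_j)/R)$ in two cases.

- **Case I.** $w\equiv1$, $\psi$ is a fixed real Schwartz function with $\widehat\psi$ supported in $\{1/2\le|\lambda|\le2\}$, and $n_0=n_R$. The scale $R$ exceeds a constant that may depend on the exponents in use.
- **Case II.** A3 holds, $|\psi|\le1_{[-1,1]}$, $Ew_1\int\psi=0$, $0<R\le1$, and $n_0=1$.

Write $\Sigma_ng=\sum_{t=1}^n\tau_{S_t}g$. Fix an even real Schwartz function $\varphi$ with $\widehat\varphi=1$ on $[-1,1]$ and $\widehat\varphi=0$ outside $[-2,2]$. Put $\varphi_R=\varphi(\cdot/R)/R$. Then $\psi=\varphi-\varphi_2$ falls under Case I.

Given $R_0$, convolve $e^{-|x|}/2$ with an even Schwartz probability density whose Fourier transform is supported in $[-1/R_0,1/R_0]$. The resulting density $G$ is even, positive and rapidly decreasing, with
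$$|G'|\le G,\qquad G=G*\varphi_{R_0}.\tag{B.5}$$

**Lemma B.4.** *In both cases, for small $\varepsilon>0$, uniformly in $n$ and $R$,*
$$\big\||A_{0,n}|_2\big\|_2\le CR^{1/2}n_0(n/n_0)^{1/2+\varepsilon}.\tag{B.6}$$
*Moreover, under A1 alone, for every bounded compactly supported density $\chi$,*
$$\big\||\mu_J|_2\big\|_2\le C_\chi d_J^{-1/2}.\tag{B.7}$$

*Proof.* Use Lemma B.3 with $p=2$, $q=r$, $\kappa=1$, $\gamma=\gamma'=1/2+\varepsilon$, and with $n_0$ enlarged by a constant factor. These exponents are admissible by (B.1). Condition (B.3) holds with $b=CR^{1/2}n_0$. In Case I the field is $R$-smooth, by Plancherel's identity. It remains to check (B.4).

Put $\Gamma_J(\lambda)=J^{-1}\sum_{j\le J}e^{i\lambda S_j}$, so that $\widehat\mu_J=\Gamma_J\widehat\chi$. For fixed $u>0$ let $k=n_{u/|\lambda|}$. As $\lambda\to0$,
$$E|\Gamma_k(\lambda)|^2\to E\Big|\int_0^1e^{iu\Lambda(s)}ds\Big|^2,$$
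which is small for large $u$. Cutting into blocks of length $k$ gives $\|\Gamma_J\|_2\le\|\Gamma_k\|_2+k/J$. By (A.4), there are therefore $C_1,\lambda_1>0$ with
$$\|\Gamma_J(\lambda)\|_2\le\eta\quad\text{for }C_1/d_J\le|\lambda|\le\lambda_1.\tag{B.8}$$
Under A3, Lemma B.2 with a Gaussian density gives $\sup_{|\lambda|\ge\lambda_1}|Ee^{i\lambda S_k}|\to0$. For large $J$, (B.8) then holds for all $|\lambda|\ge C_1/d_J$.

By Plancherel and Cauchy–Schwarz, the frequencies where (B.8) holds contribute at most $\eta a_n$ to (B.4). This settles Case I, with $c=0$.

In Case II we must also treat $|\lambda|<C_1/d_J$. We claim that, for $j\le J$ and $t>2J$,
$$|\widehat\psi(R\lambda)|\,\big|Ew_te^{-i\lambda(S_t-S_j)}\big|\le Cd_n^{-1/2}.$$
If $\int\psi=0$, this follows from $|\widehat\psi(R\lambda)|\le C|\lambda|$. If $Ew_1=0$, remove the last $k=\lceil d_n^{1/(a+1)}\rceil\le J$ increments from the exponent. Hölder's inequality and (A.1) bound the expectation by
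$$C(k/d_n)^{1-1/r}+C\alpha(k)^{1-1/r}\le Cd_n^{-(1-1/\rho)},$$
which proves the claim. These frequencies have measure $O(1/d_n)$, so they contribute at most $CRn/d_n\le CR^{1/2}n^{1/2+\varepsilon}$. This proves (B.6).

For (B.7), combine (B.6) with the triangle inequality to get
$$\big\||\Sigma_n(\varphi_R-\varphi_{2R})|_2\big\|_2\le CnR^{-1/2}\min\{1,(n_R/n)^{1/2-\varepsilon}\}.$$
For $R\le d_n$ and small $\varepsilon$, (A.4) bounds the minimum by $C(R/d_n)^s$ with $s>1/2$. Summing over $R=2^jR_0$ gives $\||\Sigma_n\varphi_{R_0}|_2\|_2\le Cnd_n^{-1/2}$. Now use (B.5), $\chi\le CG$ and reflection. ∎

For $g\ge0$ define
$$M_Rg(x)=\sup_yg(y)(1-|x-y|/R)^+.$$
For $|u|\le R$,
$$|M_Rg(x+u)-M_Rg(x)|\le\frac{|u|}R\sup_{|y-x|\le2R}g(y)\le\frac{2|u|}R\sum_{i=\pm1/2,\pm3/2}M_Rg(x+iR).$$
Thus $M_R$ turns a subadditive field into an $R$-smooth subadditive field. Also
$$|M_Rg|_p^p\ge R(\sup g/2)^p.\tag{B.9}$$

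**Lemma B.5.** *Consider Case I, or Case II with $\psi$ of Lipschitz constant at most one. Let $p\ge\rho$, let $\varepsilon>0$ be small, and put $\gamma'=\beta/2+(1-\beta)/p+2\varepsilon$. For $u=n/n_0\ge1$ and $H>0$,*
$$P(|A_{0,n}|_\infty>H)\le C\Big(\frac{n_0}H\Big)^\rho u^{1+\varepsilon}+C\Big(\frac R{d_{n_0}}\Big)^{p/2-1}\Big(\frac{n_0u^{\gamma'}}H\Big)^p.\tag{B.10}$$

*Proof.* Apply Lemma B.3 to the subadditive field $W=M_R(|A|\wedge H)$. Since $W\le H$,
$$|W_{0,n}|_p^p\le H^{p-\rho}|W_{0,n}|_\rho^\rho\le CRH^{p-\rho}\Big(\sum_{t\le n}|w_t|\Big)^\rho.$$
So (B.3) holds with $\kappa=\rho/p$, $q=rp/\rho$ and $b^p=CRH^{p-\rho}n_0^\rho$. By (B.1), $\gamma=(1+\varepsilon)/p$ is admissible.

The one-dimensional Sobolev inequality gives $|W|_2\le C(|A|_2+R|A'|_2)$. The field $RA'$ is obtained by replacing $\psi$ with $\psi'$. Hence $W$ also satisfies (B.6).

Young's inequality and $|\mu_J|_1=1$ give
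$$|\mu_J*g|_p\le|\mu_J|_2^{1-2/p}|g|_2.\tag{B.11}$$
By (B.6), (B.7) and (A.4), condition (B.4) therefore holds with $c=Cd_{n_0}^{1/p-1/2}R^{1/2}n_0$. Lemma B.3, (B.9) and Markov's inequality yield (B.10). ∎

**Lemma B.6.** *Let $w,K$ be as in Theorem 3.1 and $G$ as in (B.5). Almost surely, the ratio*
$$\sum w_tK(x-S_t)\Big/\sum G(x-S_t)$$
*converges locally uniformly to the same continuous function $\xi$, whether the sums run over $1\le t\le n$ or over $-n<t\le0$. The function $\xi$ is periodic, is bounded by a nonrandom constant, and satisfies $\xi\circ T^t=\xi(\cdot+S_t)$. Under A2 or A3, $\xi\equiv Ew_1\int K$.*

*Proof.* Hopf's theorem gives convergence for a.e. $x$, the invariance relation, and $E\int\xi G=Ew_1\int K$. It applies also to
$$Q_n(x)=\sum|w_t|G(x-S_t)\Big/\sum G(x-S_t).$$
Since $Q_n(x)\le e^{2|x-y|}Q_n(y)$, the $Q_n$ are locally uniformly bounded. The ratios in the lemma and their derivatives are bounded by $CQ_n$, so the convergence is locally uniform. The two representations show that $\xi_t=\xi\circ T^t$ is measurable for both $\mathcal F_{-\infty}^t$ and $\mathcal F_{t+1}^\infty$.

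Suppose that $\xi$ is nonperiodic with positive probability. Choose $k,C_1$ with $\alpha(k)\le1/200$ and $P(|S_k|>C_1)<1/200$. Since $|S_n|\to\infty$ in probability, there are $n,M$ such that, with probability at least $0.9$, the pairwise distances of $S_0,S_n,S_{2n}$ lie in $[C_1+2,M]$.

By compactness, each nonperiodic function has a neighbourhood in $C(\mathbb R)$ disjoint from all its translates by $1\le|u|\le M+C_1+1$. By separability, one such open set $O$ has $P(\xi\in O)>0$. The set $\mathcal R=\{u:\xi(\cdot+u)\in O\}$ is a.s. nonempty, by ergodicity. No two of its points are at a distance in $[1,M+C_1+1]$.

The variable $\Delta_t=\mathrm{dist}(S_t,\mathcal R)$ is a fixed function of $\xi_t$. Let $q_-$ and $q_+$ be its $0.1$ and $0.9$ quantiles. Mixing gives
$$P(\Delta_0\le q_-,\ \Delta_k\ge q_+)\ge1/200.$$
As $|\Delta_k-\Delta_0|\le|S_k|$, we get $q_+-q_-\le C_1$.

With probability at least $0.3$, the three distances above lie in $[C_1+2,M]$ and $\Delta_0,\Delta_n,\Delta_{2n}\in[q_-,q_+]$. Two of the three positions then have a nearest point of $\overline{\mathcal R}$ on the same side. These nearest points are at a distance in $[2,M+C_1]$, a contradiction.

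So $\xi$ is periodic. Its supremum norm and its group of periods are $T$-invariant, hence nonrandom. If $\xi$ is constant, it is nonrandom and equals $Ew_1\int K$.

Otherwise, its Fourier coefficient $c(\xi)$ at some frequency $\lambda\ne0$ has a nonzero, nonrandom modulus, and $c(\xi_k)=e^{i\lambda S_k}c(\xi_0)$. Taking arguments contradicts A2. The same identity makes $e^{i\lambda S_k}$ measurable for $\mathcal G_k$. Every $\nu_k$ is then discrete, which contradicts A3. ∎

**Proof of Theorem 3.1.** *Intermediate scales.* Use Lemma B.5 in Case I, with $\psi=\varphi-\varphi_2$, $R\le d_n$ and $H=n_Ru^{\beta-2\varepsilon}$. Since $\rho\beta>1$, we can take $\varepsilon$ small and $p$ large so that (B.10) is at most $Cu^{-\varepsilon}$. By (A.4),
$$H/(R\ell_n)\le Cu^{-\varepsilon}\le C(R/d_n)^\varepsilon.$$

Fix $R_0$ large enough for these exponents. Given $z\in(0,1)$, let $R_n$ be the number of the form $2^jR_0$ in $(zd_n,2zd_n]$. Summing over the dyadic scales below $R_n$,
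$$P\big(\ell_n^{-1}|\Sigma_n\varphi_{R_0}-\Sigma_n\varphi_{R_n}|_\infty>Cz^\varepsilon\big)\le Cz^\varepsilon.$$

Take a Skorokhod representation of $\Lambda_n\Rightarrow\Lambda$. Then $\int_0^1|\Lambda_n-\Lambda|\to0$. Hence, uniformly in $y$,
$$\ell_n^{-1}\Sigma_n\varphi_{R_n}(d_ny)=\int_0^1\varphi_{R_n/d_n}(y-\Lambda_n(s))\,ds+o(1)=\varphi_{R_n/d_n}*L(y)+o(1).$$
Since $L$ is uniformly continuous, letting $z\downarrow0$ proves (3.1) for $\ell_n^{-1}\Sigma_n\varphi_{R_0}$. Define $L_n=\ell_n^{-1}\Sigma_nG$. By (B.5), $L_n$ is the convolution of the former function with $G$, which becomes an approximate identity after rescaling. This proves (3.1).

*Small scales.* Fix $\varepsilon>0$ and a sign, and set
$$B_{s,t}(x)=\sum_{j=s+1}^t\big[\pm\{w_jK(x-S_j)-\xi(x)G(x-S_j)\}-\varepsilon G(x-S_j)\big].$$
The invariance and the two-sided measurability of $\xi$ make $B$ an additive field. Apply Lemma B.3 to $W=M_R(B^+)$, with $R$ fixed and large, $p=\rho$, $q=r$, $\kappa=1$ and $\gamma=\gamma'\in(1/\rho,\beta)$. Condition (B.3) follows from $|W_{0,1}|_p\le C(1+|w_1|)$. To verify (B.4), we show that $W$ is essentially carried by a sparse set.

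By Lemma B.6, almost surely $W_{-s,t}(y)=0$ for each $y$ once $s$ and $t$ are both large. Hence, by (B.2),
$$E\int L_n1\{W_{0,n}>0\}\,dx=\frac1{\ell_n}\sum_{t=1}^n\int G(y)P(W_{-t,n-t}(y)>0)\,dy=o(d_n).$$
Let $I_n$ be the $\sqrt{d_n}$-neighbourhood of $\{S_1,\dots,S_n\}$, and let $F_n=I_n\cap\{W_{0,n}>0\}$. For every $z>0$,
$$\mathrm{Leb}(F_n)\le o_P(d_n)+\mathrm{Leb}(I_n\cap\{L_n\le z\}).$$
In a Skorokhod representation of (3.1), the upper limit of the last term divided by $d_n$ is at most $\mathrm{Leb}\{y\in\overline{\Lambda[0,1]}:L(y)\le z\}$. Letting $z\downarrow0$ and using (A.3), we get $\mathrm{Leb}(F_n)=o_P(d_n)$.

Outside $I_n$, for large $n$, we have $W_{0,n}\le C\Sigma_nG$. The $L^p$ norm of this part is at most $Cn|G1_{\{|x|>\sqrt{d_n}\}}|_p\le C$.

By stationarity, $W_{2J,n}$ has the same decomposition, with a set $F$ of measure $o_P(d_n)$. By (B.11), Hölder's inequality and $|\mu_J|_1=1$,
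$$|\mu_J*W_{2J,n}|_p\le\min\{1,|\mu_J|_2^2\,\mathrm{Leb}(F)\}^{1/2-1/p}\,|W_{2J,n}|_p+C.$$
The minimum tends to zero in probability, by (B.7), and $p>2$. So the expectation of the right side is at most $o(1)a_n+C$. This gives (B.4) for a fixed large $n_0$.

Lemma B.3 and (B.9) now yield $\sup B_{0,n}^+=O_P(n^\gamma)=o_P(\ell_n)$. Using both signs, the left side of (3.2) is at most $\varepsilon\sup L_n+o_P(1)$. Since $\sup L_n=O_P(1)$ and $\varepsilon$ is arbitrary, (3.2) follows. Lemma B.6 gives the stated properties of $\xi$. ∎

**Proof of Theorem 3.2.** Reflection and translation by $X_0$ reduce the claim to Case II with $R=h$. Put $y=h^{1/2}n^{\beta/2+2\varepsilon}/H$. Then (B.10) gives the bound
$$Cn^{1+\varepsilon}H^{-\rho}+Ch^{-1}n^{1-\beta}y^p.$$
If $H\ge n^{4\varepsilon}(\ell_nh)^{1/2}$, then $y\le Cn^{-\varepsilon}$. Also $y\le n/H$ and $h^{-1}\le Cn$. The second term is therefore at most $Cn^{2+\rho-\varepsilon(p-\rho)}H^{-\rho}$. Take $p$ large and replace $4\varepsilon$ by $\varepsilon$. ∎

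**Proof of Theorem 3.3.** Take three independent i.i.d. sequences: symmetric stable variables $\zeta_t$ of index $1/(1-\beta)$, fair signs $\sigma_t$, and nonnegative integers $Q_t$ with $P(Q_t>k)=(k+2)^{-a-1}$ for $k\ge0$. Let $s(t)$ be the largest maximizer of $s+Q_s$ over $s\le t$. Choose $c<a/r$ close to $a/r$, or $c=0$ if $r=\infty$. Define
$$v_t=\zeta_t1\{s(t)+Q_{s(t)}=t\},\qquad e_t=\sigma_{s(t)}(1+Q_{s(t)})^c,\qquad Z_t=(v_t,e_t).$$
Thus each $Q_s$ stops the walk for $Q_s$ periods.

The probability that $s+Q_s\ge k$ for some $s\le0$ is $O(k^{-a})$. Outside this event, $(Z_t)_{t\ge k}$ agrees with a function of the variables with positive index. So $\alpha(k)=O(k^{-a})$.

The walk moves at an asymptotic fraction $\pi=\prod_{k\ge0}P(Q_0\le k)>0$ of times, by independent stable steps. This gives A1(i), with $d_n=(\pi n)^{1-\beta}$, and A3, with $k_0=1$. The error is centred. It is bounded if $r=\infty$, and otherwise $E|e_0|^r\le E(1+Q_0)^{1+cr}<\infty$.

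Put $H=n^{1/(a+1)}$. The number of $s\in[1,n/2]$ with $Q_s>MH$ is asymptotically Poisson with mean $M^{-a-1}/2$.

(i) Here $H\asymp\ell_n$. Any such $s$ makes the supremum of the normalized kernel sum at least a constant times $M$. Convergence to $L$ would force a polynomial lower bound on the tail of $\sup L$, contrary to Appendix A.

(ii) Take $M=1$. For a given $s$, the chance that another $s'\le s+H/2$ has $s'+Q_{s'}\ge s+H$ is $O(H^{-a})$, independently of $Q_s$. Hence, with probability bounded away from zero, some $s\le n/2$ has $Q_s>H$ and $s(t)=s$ throughout $[s,s+H/2]$.

At $x=X_s$, the coefficient of $\sigma_s$ in the sum is then at least $K(0)H^{1+c}/2$. Conditionally on all the other variables, the modulus of the sum is at least this large with probability at least $1/2$. Finally, $(1+c)/(a+1)>1/\rho-\varepsilon$ by the choice of $c$. ∎

**Proof of Theorem 4.1.** We first establish
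$$\sup_x|\widehat L_{n,h}(x)-L_n(x-X_0)|+\sup_x\frac1{\ell_nh}\Big|\sum_{t\le n}e_tK\Big(\frac{X_t-x}h\Big)\Big|\xrightarrow{P}0.\tag{B.12}$$
Under A2, Theorem 3.1 gives this for each fixed $h$. A diagonal argument gives it for some $h\to0$.

Under A3, Theorem 3.2 handles the second term. For the first, choose $h=h_0<\dots<h_N=1$ with successive ratios at most two and $N=O(\log n)$. Each difference $\widehat L_{n,h_j}-\widehat L_{n,h_{j+1}}$ is a kernel sum with bandwidth $h_{j+1}$, whose kernel has integral zero and a uniformly bounded Lipschitz constant. A union bound in (3.3) gives $\sup|\widehat L_{n,h}-\widehat L_{n,1}|\to0$ in probability. Theorem 3.1 applies at bandwidth one.

Part (i) follows from (B.12), (3.1) and $X_0/d_n\to0$. Sufficiency in (ii) follows because $L$ is continuous and $L(0)>0$. Conversely, suppose $T_n\ge yd_n$ along a subsequence, with $y>0$. Then $\widehat p_n(yd_n)\Rightarrow L(y)/L(0)$, which is zero with positive probability.

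For (iii), part (i) gives $\sup_{D_n}1/\widehat L_{n,h}=O_P(1)$. The noise term therefore vanishes by (B.12). The bias is at most the modulus of continuity of $m$ at $h$. ∎

**Proof of Theorem 4.2.** For $|X_t-x|\le h$,
$$m(X_t)-m(x)=m'(x)(X_t-x)+O(h^2),$$
uniformly in $x$. Apply Theorem 3.2 to the weight $e$ with kernel $K$, and to the weight $1$ with kernel $uK(u)$, whose integral is zero. Divide by $\ell_nh\widehat L_{n,h}(x)$ and use $\sup_{D_n}1/\widehat L_{n,h}=O_P(1)$. ∎
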